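# Tight Rates of Differentially Private Nonconvex-Strongly-Concave Minimax Optimization When the Dual Noise Dominates

Claude

*Autonomous unpublished manuscript*

## Abstract

Private algorithms for nonconvex-strongly-concave minimax problems reach gradient norm of order $(n\epsilon)^{-1/2}$, or $(n\epsilon)^{-2/3}$ with variance reduction. The known lower bounds have order $(n\epsilon)^{-1}$. We show that neither upper exponent can be improved in general.

Let the per-sample primal and dual gradients have norms at most $1$ and $G$, in dimensions $d_1$ and $d_2$, and put $\alpha=G\sqrt{d_2}/(n\epsilon)$. We exhibit a polynomial range of parameters, with constant condition number, in which the optimal gradient norm is $\tilde\Theta(\alpha^{1/2})$ if only the empirical risk is smooth. It is $\tilde\Theta(\alpha^{2/3})$ if every individual loss is smooth as well. The lower bounds hold for all $(\epsilon,\delta)$-differentially private algorithms, including inefficient ones that release only a final primal point. In this range the dual gradient accounts for most of the privacy noise. The case of constant $G$ remains open.

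## 1 Introduction

In a minimax learning problem the two players can depend on the data very differently. One may be large and only mildly affected by each record, while the other is small and strongly affected. For this reason, private gradient descent ascent clips and perturbs the two gradients separately (Yang et al., 2022).

Zhang et al. (2025) studied the nonconvex-strongly-concave (NC-SC) case under Differential Privacy (DP). With $d=\max\{d_1,d_2\}$, they gave three bounds on the norm of the primal gradient:

$$\tilde O\Big(\frac{d^{1/4}}{(n\epsilon)^{1/2}}\Big)\text{ for DP-SGDA},\qquad \tilde O\Big(\frac{d^{1/3}}{(n\epsilon)^{2/3}}\Big)\text{ for PrivateDiff},\qquad \Omega\Big(\frac{\sqrt d}{n\epsilon}\Big).$$

Their assumptions give the players separate Lipschitz constants and require smoothness only of the empirical risk.

Two questions remain. First, the upper bounds pay for many noisy gradients, while the lower bound pays for one. An algorithm need not publish its iterates, so is the repeated payment necessary? Second, the analysis of PrivateDiff controls differences of individual gradients. Can its exponent be reached when only their average is smooth?

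We answer both questions by keeping the two Lipschitz constants separate. Our contributions are as follows.

1. We prove that every $(\epsilon,\delta)$-DP algorithm has worst-case error
$$\tilde\Omega\Big(\min\Big\{\alpha^{1/2},\ \frac{G\sqrt{d_1}}{n\epsilon},\ \frac{d_2}{n\epsilon}\Big\}\Big).$$
For individually smooth losses, the same holds with $\alpha^{2/3}$ in place of $\alpha^{1/2}$.

2. We give matching upper bounds in a polynomial range of parameters. For example, take $d_1=d$, $d_2=d^{2/3}$ and $G=d^{1/6}$. The optimal rate is then $\tilde\Theta(d^{1/4}/\sqrt{n\epsilon})$ throughout $\sqrt d\,\mathrm{polylog}(d)\le n\epsilon\le d^{5/6}$.

3. It follows that finding a stationary point can cost polynomially more than estimating one gradient. It also follows that individual smoothness changes the optimal exponent.

Our lower bound never exceeds $G\sqrt{d_1}/(n\epsilon)$. It therefore does not close the gap when both players have the same Lipschitz constant.

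## 2 Related Work

**DP Minimax Optimization.** The closest work is Zhang et al. (2025). Xu et al. (2026) obtain the exponent $2/3$ for second-order stationarity under individual smoothness. For bilevel problems, Kornowski (2024) and Lowy and Liu (2025) give nonconvex upper bounds, and the latter also prove lower bounds on convex excess risk.

For minimization, the exponent $2/3$ is attained by Arora et al. (2023), Tran and Cutkosky (2022), and Murata and Suzuki (2023). The stationarity lower bound of Arora et al., which Zhang et al. transfer to minimax problems, reduces from a single mean estimation problem. In our setting, estimating one primal and one dual gradient costs $\tilde O((\sqrt{d_1}+G\sqrt{d_2})/(n\epsilon))$. We know of no published lower bound for unrestricted $(\epsilon,\delta)$-DP algorithms in this setting that exceeds that cost by a polynomial factor.

**Nonconvex Minimax Optimization.** Our upper bound combines standard tools: two-timescale descent ascent (Lin et al., 2020), recursive gradient estimates (Fang et al., 2018; Luo et al., 2020), and binary-tree aggregation (Dwork et al., 2010).

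Chain constructions give tight oracle lower bounds for minimization (Carmon et al., 2020) and for stochastic NC-SC problems (Zhang et al., 2026; Zhou, 2026). Zhou also places the information needed for progress in a dual gradient. Menart and Nikolov (2025) study private oracles. Such bounds restrict access to the objective, whereas our algorithms may inspect all of it.

Embedding a computation in a gradient field is familiar from complexity theory (Fearnley et al., 2023). Hollender and Zampetakis (2023) use periodicity to handle unbounded domains. We borrow both ideas.

## 3 Preliminaries

### 3.1 Differential Privacy

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for every event $E$ and all datasets $D,D'$ differing in one record.

We assume $0<\epsilon\le1$ throughout.

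**Lemma 1** (Bun and Steinke, 2016). Suppose adaptively chosen queries have prescribed $\ell_2$-sensitivities $c_t$ and receive Gaussian noise of variance $\sigma_t^2$ per coordinate. The answers are jointly $(\epsilon,\delta)$-DP if $\sum_tc_t^2/\sigma_t^2\le\epsilon^2/(8\log(2/\delta))$.

### 3.2 Minimax Optimization

For $x\in\mathbb R^{d_1}$, $y\in\mathcal Y\subset\mathbb R^{d_2}$ and $D=(z_1,\dots,z_n)$, let
$$\hat L(x,y)=\frac1n\sum_{j=1}^nf(x,y;z_j),\qquad \Phi(x)=\max_{y\in\mathcal Y}\hat L(x,y).$$
A function is *$l$-smooth* if its gradient is $l$-Lipschitz in all its variables jointly. We write $\mathbb B(r)$ for the Euclidean ball of radius $r$ about the origin.

**Assumption 1.** The set $\mathcal Y$ is compact and convex, with diameter at most $10$. Each $\hat L(x,\cdot)$ is $\mu$-strongly concave, and $\Phi(0)-\inf\Phi\le1$.

**Assumption 2.** Each loss is continuously differentiable, with $\|\nabla_xf\|\le1$ and $\|\nabla_yf\|\le G$, where $G\ge1$.

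**Assumption 3.** The empirical risk $\hat L$ is $1$-smooth.

**Assumption 4** (used only where stated). Each $f(\cdot,\cdot;z)$ is $G$-smooth.

Here $\mu$ is a small absolute constant, fixed in Appendix A.4. Thus the condition number $\kappa=1/\mu$ is constant. Privacy is required on all datasets, and accuracy on those satisfying the assumptions.

Zhang et al. also bound the loss values from above. We omit that condition, which their own lower-bound instance does not satisfy.

**Definition 2.** Under Assumptions 1–3, the optimal error is
$$\mathcal E_{\rm avg}=\sup_{f,\mathcal Y}\ \inf_{\mathcal A}\ \sup_D\ \mathbb E\|\nabla\Phi(\mathcal A(D))\|,$$
where the infimum is over all $(\epsilon,\delta)$-DP algorithms. Under Assumptions 1–4 we denote it by $\mathcal E_{\rm ind}$.

**Lemma 2** (Lin et al., 2020). Under Assumptions 1 and 3, the maximizer $y^\star(x)$ is $(1/\mu)$-Lipschitz. The function $\Phi$ is $(2/\mu)$-smooth, and $\nabla\Phi(x)=\nabla_x\hat L(x,y^\star(x))$.

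## 4 A Preliminary Upper Bound

We first record what noisy descent ascent achieves when the two players' costs are counted separately. Write $G_x=1$ and $G_y=G$. Put $\beta=G$ under Assumption 4, and $\beta=\infty$ otherwise.

**Algorithm 1** (target accuracy $\gamma\le1$).

1. Fix $x_0=0$. Obtain $y_0$ by $O(\log(2/\gamma))$ projected ascent steps of size $\mu$, using noisy gradients.
2. Let $v_0$ be $\nabla\hat L(x_0,y_0)$ plus noise. For $t\ge1$, let $2^i$ be the largest power of two dividing $t$, let $t'=t-2^i$, and set
$$v_t=v_{t'}+\frac1n\sum_j\mathrm{Clip}\big(\nabla f(x_t,y_t;z_j)-\nabla f(x_{t'},y_{t'};z_j)\big)+\text{noise}.$$
Each block $\circ\in\{x,y\}$ is clipped at radius $\min\{2G_\circ,\beta2^i\gamma\}$.
3. If $\|v_t^x\|\le\gamma/2$ or $t\ge160/(\mu^3\gamma^2)$, return $x_t$. Otherwise continue with
$$x_{t+1}=x_t-\frac{\mu^3\gamma}{40}\frac{v_t^x}{\|v_t^x\|},\qquad y_{t+1}=\Pi_{\mathcal Y}(y_t+\mu v_t^y).$$

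All noise is Gaussian, with one variance for each block.

**Theorem 1.** For $\delta\in(0,1)$ and suitable parameters, Algorithm 1 is $(\epsilon,\delta)$-DP and gives
$$\mathcal E_{\rm avg}\le\tilde O\Big(\Big(\frac{\sqrt{d_1}+G\sqrt{d_2}}{n\epsilon}\Big)^{1/2}\Big),\qquad 
\mathcal E_{\rm ind}\le\tilde O\Big(\Big(\frac{\sqrt{Gd_1}+G\sqrt{d_2}}{n\epsilon}\Big)^{2/3}\Big).$$
Here $\tilde O$ hides powers of $\log(2n/\delta)$.

## 5 Matching Lower Bounds via a Periodic Clock

Recall that $\alpha=G\sqrt{d_2}/(n\epsilon)$.

**Main Idea.** We make descent read $T$ private vectors through the dual variable, one at a time, and store them in the primal variable. Each read has the sensitivity of one dual gradient. Releasing all $T$ vectors costs a factor $\sqrt T$ more.

The difficulty is that an algorithm may skip the descent and write arbitrary vectors into the memory. The objective must therefore test the stored vectors against the data. A direct linear test would make the per-sample primal gradient large.

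To avoid this, we encode each vector so that a substantial change in even one decoded coordinate requires a substantial move of the code. A record that concerns only a few coordinates can then test the code with a small gradient. Each coordinate is magnified by a polynomial factor, but we build the encoding from logarithmically many Lipschitz steps. It therefore uses little of the initial gap.

**Construction Layout.** One primal coordinate is a clock, and the objective is periodic in it. During a period the clock reads, encodes and stores the $T$ vectors. It then passes through a return phase. We show that the gradient can be small only in the return phase, and only if the stored vectors correlate with the data. A fingerprinting argument limits this correlation for private outputs.

**Theorem 2.** There is an absolute constant $C$ such that the following holds with $\Gamma=\log^Cd_2$. Suppose that
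$$d_2\ge\max\{C,\Gamma G^2\},\qquad d_1\ge\Gamma d_2,\qquad \alpha\le1/\Gamma,\qquad \delta\le1/n.$$
Then
$$\mathcal E_{\rm avg}\ge\frac1\Gamma\min\Big\{\alpha^{1/2},\frac{G\sqrt{d_1}}{n\epsilon},\frac{d_2}{n\epsilon}\Big\},\qquad
\mathcal E_{\rm ind}\ge\frac1\Gamma\min\Big\{\alpha^{2/3},\frac{G\sqrt{d_1}}{n\epsilon},\frac{d_2}{n\epsilon}\Big\}.$$

Comparing Theorems 1 and 2 gives the optimal rates.

**Corollary 1.** Assume the conditions of Theorem 2, let $\delta\ge n^{-O(1)}$, and put $T_{\max}=\min\{d_1/d_2,\ d_2/G^2\}$.

(a) If $d_1\le G^2d_2$ and $\alpha^{-1}\le T_{\max}$, then $\mathcal E_{\rm avg}=\tilde\Theta(\alpha^{1/2})$.

(b) If $d_1\le Gd_2$ and $\alpha^{-2/3}\le T_{\max}$, then $\mathcal E_{\rm ind}=\tilde\Theta(\alpha^{2/3})$.

**Remark 5.1.** The table gives examples with $d_1=d$, suppressing logarithms.

| Assumptions | $d_2$ | $G$ | Range of $n\epsilon$ | Optimal error |
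|---|---|---|---|---|
| 1–3 | $d^{2/3}$ | $d^{1/6}$ | $[d^{1/2},d^{5/6}]$ | $(d^{1/2}/(n\epsilon))^{1/2}$ |
| 1–3 | $d^{3/4}$ | $d^{1/4}$ | $[d^{5/8},d^{7/8}]$ | $(d^{5/8}/(n\epsilon))^{1/2}$ |
| 1–4 | $d^{3/4}$ | $d^{1/4}$ | $[d^{5/8},d]$ | $(d^{5/8}/(n\epsilon))^{2/3}$ |

The last two rows have the same dimensions and Lipschitz constants. In their common range, individual smoothness improves the rate, and no algorithm obtains that improvement from smoothness of the empirical risk alone.

## 6 Conclusions

The exponents $1/2$ and $2/3$ are both optimal for private NC-SC optimization in a polynomial range where the dual noise dominates. Hiding the iterates does not help there, and neither does unlimited computation. Our construction needs enough primal coordinates to store everything it reads. Whether the same exponents are optimal among all $(\epsilon,\delta)$-DP algorithms when $G$ is constant remains open.

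## A Proofs of Theorems

### A.1 Proof of Theorem 1

Put $\zeta=\mu\gamma/40$ and $r=\mu^3\gamma/40$. Suppose first that every gradient estimate has error at most $\zeta$.

The map $y\mapsto\Pi_{\mathcal Y}(y+\mu\nabla_y\hat L(x,y))$ fixes $y^\star(x)$. Its Lipschitz constant is at most $\sqrt{1-\mu^2}\le1-\mu^2/2$. Let $e_t=\|y_t-y^\star(x_t)\|$. Step 1 gives $e_0\le\gamma/10$, and Lemma 2 gives
$$e_{t+1}\le(1-\mu^2/2)e_t+\mu\zeta+r/\mu.$$
Hence $e_t\le\gamma/10$ for all $t$. It follows that $\|v_t^x-\nabla\Phi(x_t)\|\le\gamma/8$, and that each iteration moves $(x,y)$ by at most $\gamma$.

If $\|v_t^x\|\le\gamma/2$, then $\|\nabla\Phi(x_t)\|\le\gamma$. Otherwise $\Phi$ decreases by at least $3r\gamma/8-r^2/\mu>r\gamma/4$. So the gradient test succeeds before the iteration limit $N=\lceil4/(r\gamma)\rceil=O(\gamma^{-2})$.

We now choose the noise. At most $N/2^i$ iterations use level $i$. In block $\circ$, the squared sensitivities therefore sum to
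$$\frac{O(1)}{n^2}\Big(G_\circ^2\log\frac2\gamma+\sum_{i\le\log_2N}\frac N{2^i}\min\{2G_\circ,\beta2^i\gamma\}^2\Big).$$
This is $\tilde O(G_\circ^2/(n\gamma)^2)$ in general, and $\tilde O(G_\circ G/(n^2\gamma))$ under Assumption 4. Choose the variances by Lemma 1, giving half the budget to each block. Privacy then holds on every dataset.

Each estimate contains $O(\log N)$ independent noise vectors. With probability at least $1-\gamma$, all these noise sums have norm at most
$$\tilde O\Big(\frac{\sqrt{d_1}+G\sqrt{d_2}}{n\epsilon\gamma}\Big),\qquad\text{respectively}\qquad \tilde O\Big(\frac{\sqrt{Gd_1}+G\sqrt{d_2}}{n\epsilon\sqrt\gamma}\Big).$$
Taking $\gamma$ of the order stated in the theorem makes this at most $\zeta$. On this event, induction using the movement bound shows that clipping is inactive and every estimate has error at most $\zeta$.

Finally, $\|\nabla\Phi\|\le1$ everywhere. The expected error is therefore at most $2\gamma$, and the claim is trivial if the required $\gamma$ exceeds $1$. ∎

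### A.2 Auxiliary Lemmas for Theorem 2

Let $d_0$ be the power of two in $(d_2/4,d_2/2]$. From now on, $\tilde O$ and $\tilde\Omega$ hide only constants and powers of $\log d_0$. Set
$$J=\log_2d_0,\quad \eta=\frac1{8(2J+5)},\quad \theta=\frac\eta{50},\quad b=\frac3\theta,\quad B=b+3,\quad M=20B.$$
These numbers and their reciprocals are all $\tilde O(1)$.

Fix a radial $1$-Lipschitz map $\mathrm{sat}:\mathbb R^{d_0}\to\mathbb B(3)$ that is the identity on $\mathbb B(2)$ and has an $O(1)$-Lipschitz derivative.

We use two classical facts.

- **Kirszbraun's theorem.** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Composing with a projection keeps its values in any closed convex set containing the original values.
- **The Johnson–Lindenstrauss lemma.** Any $N$ points of a Hilbert space admit a linear map into dimension $O(\log N)$ that multiplies each pairwise distance by a factor in $[1/2,1]$.

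The next two lemmas are also standard. We include proofs of the forms we need.

**Lemma 3** (after Lasry and Lions, 1986). Let $h$ be an $L$-Lipschitz real function on a Euclidean space, and let $r>0$. There is an $L$-Lipschitz, $(3L/r)$-smooth function $\tilde h$ with values in $[\inf h,\sup h]$ and $|\tilde h-h|\le Lr$. Moreover, if $h$ increases at rate at least $1$ in a unit direction $\xi$ throughout $x+\mathbb B(2r)$, then $\partial_\xi\tilde h(x)\ge1$.

*Proof.* With $t=r/(3L)$, put
$$h_1(x)=\min_u\Big[h(x+u)+\frac{\|u\|^2}{4t}\Big],\qquad \tilde h(x)=\max_v\Big[h_1(x+v)-\frac{\|v\|^2}{2t}\Big].$$
Both operations preserve the Lipschitz constant and the range bounds, and $|\tilde h-h|\le L^2t$.

The function $\tilde h+\|\cdot\|^2/(2t)$ is a maximum of affine functions, so it is convex. Similarly, $h_1-\|\cdot\|^2/(4t)$ is concave. Therefore
$$\tilde h(x)-\frac{\|x\|^2}{2t}=\max_z\Big[h_1(z)-\frac{\|z\|^2}{4t}-\frac{\|z-2x\|^2}{4t}\Big]$$
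is concave. Thus $\tilde h$ is $(1/t)$-smooth.

The extrema may be restricted to $\|u\|\le2r/3$ and $\|v\|\le r/3$. Under the last hypothesis, this gives $\tilde h(x+s\xi)\ge\tilde h(x)+s$ for $0\le s\le r$. ∎

**Lemma 4** (fingerprinting; after Bun et al., 2014, 2017). Draw $P$ uniformly from $[-1,1]^{d'}$. Given $P$, draw $z_1,\dots,z_m\in\{\pm1\}^{d'}$ with independent entries and mean $P$, and let $\bar z$ be their average. Every $(\epsilon,\delta)$-DP output $e\in[-b,b]^{d'}$ satisfies
$$\frac1{d'}\,\mathbb E\langle e,\bar z\rangle\le3mb\Big(\frac\epsilon{\sqrt{d'}}+2\delta\Big).$$

*Proof.* Put $X_j=\langle e,z_j-P\rangle$ and $g_i(t)=\mathbb E[e_i\mid P_i=t]$. Differentiating the likelihood gives
$$\mathbb E\Big[e_i\sum_j(z_{ji}-t)\ \Big|\ P_i=t\Big]=(1-t^2)g_i'(t).$$
Integration by parts yields $\sum_j\mathbb EX_j=2\,\mathbb E\langle e,P\rangle$. Hence $\mathbb E\langle e,\bar z\rangle=(\frac12+\frac1m)\sum_j\mathbb EX_j$.

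Let $X_j'=\langle e',z_j-P\rangle$, where $e'$ is the output after resampling record $j$. Then $\mathbb EX_j'=0$ and $\mathbb E|X_j'|\le b\sqrt{d'}$. Both $|X_j|$ and $|X_j'|$ are at most $2bd'$. Integrating the privacy inequality over the upper and lower tails gives
$$\mathbb EX_j\le\sinh(\epsilon)\,b\sqrt{d'}+4bd'\delta\le2\epsilon b\sqrt{d'}+4bd'\delta.$$
Summing over $j$ proves the claim. ∎

The next lemma supplies the encoding. The maps $A_t$ are its steps, and $I_t$ measures how badly an intermediate code represents $w$. The essential property is that *each* decoder $e_i$ is $\tilde O(1)$-Lipschitz, although it estimates $\sqrt{d_0}$ times a coordinate of $\mathrm{sat}(w)$.

**Lemma 5** (magnification). For some $p=\tilde O(d_0)$ there are $M$-Lipschitz maps
$$A_0:\mathbb R^{d_0}\to\mathbb B(1)\subset\mathbb R^p,\qquad A_1,\dots,A_J:\mathbb R^p\to\mathbb B(1)\subset\mathbb R^p,$$
$$I_0,\dots,I_J:\mathbb R^p\times\mathbb R^{d_0}\to[0,B],\qquad e_1,\dots,e_{d_0}:\mathbb R^p\to[-b,b],$$
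such that for all $u,w$ and all $a\in[-1,1]^{d_0}$:

(i) $I_0(A_0(w),w)\le\theta$;

(ii) $I_t(A_t(u),w)\le I_{t-1}(u,w)+\theta$ for $1\le t\le J$;

(iii) $\big|d_0^{-1}\sum_ia_ie_i(u)-d_0^{-1/2}\langle a,\mathrm{sat}(w)\rangle\big|\le I_J(u,w)+\theta$.

*Proof.* **Truncation.** Let $W=\{v\in\mathbb B(3):\|v\|_\infty\le b/\sqrt{d_0}\}$. Obtain $\bar w\in W$ by clipping the coordinates of $\mathrm{sat}(w)$. Since $(|t|-c)_+\le t^2/(4c)$,
$$d_0^{-1/2}\,|\langle a,\mathrm{sat}(w)-\bar w\rangle|\le\frac9{4b}\le\theta.\tag{1}$$

**A Lipschitz projection.** Let $\psi(v)=\exp(\mathrm i\langle v,g\rangle)$, where $g$ is standard Gaussian. View it as a unit vector in the real Hilbert space $\mathcal H$ underlying complex $L^2$. Then $\|\psi(v)-\psi(v')\|^2=2-2\exp(-\|v-v'\|^2/2)$.

It follows that $\psi$ is $1$-Lipschitz, that $\|\psi(2v)-\psi(2v')\|\le2\|\psi(v)-\psi(v')\|$, and that
$$\|\psi(v)-\psi(v')\|\le\tfrac34\quad\Longrightarrow\quad\|v-v'\|^2\le2\|\psi(v)-\psi(v')\|^2.\tag{2}$$
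Also, $\|D^2\psi(v)[h,h]\|=\sqrt3\,\|h\|^2$.

Let $Q$ be compact and convex. We claim that nearest-point projection onto $\psi(Q)$ is unique and $2$-Lipschitz on the $1/8$-neighborhood of $\psi(Q)$. The argument is that of Federer (1959).

Let $\xi,\xi'$ in this neighborhood have nearest points $\psi(v),\psi(v')$, and put $\chi=\psi(v')-\psi(v)$. First-order optimality and Taylor's formula give
$$\langle\xi-\psi(v),\chi\rangle\le\tfrac18\|v-v'\|^2,\qquad\langle\xi'-\psi(v'),-\chi\rangle\le\tfrac18\|v-v'\|^2.$$
If $\|\chi\|\le3/4$, adding these and using (2) gives $\|\chi\|\le2\|\xi-\xi'\|$. Otherwise $\|\xi-\xi'\|\ge\|\chi\|-1/4\ge\|\chi\|/2$. This proves the claim.

**Dimension reduction.** The set $\psi(2^JW)$ has a $\theta/(24B)$-net whose logarithmic size is $\tilde O(d_0)$. Apply the Johnson–Lindenstrauss lemma to this net together with $0$. Extend the resulting map on the net, and its inverse, by Kirszbraun's theorem. This gives a $1$-Lipschitz map $E:\mathcal H\to\mathbb B(1)\subset\mathbb R^p$ and a $2$-Lipschitz map $\Xi:\mathbb R^p\to\mathcal H$ with
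$$\|\Xi(E(\xi))-\xi\|\le\frac\theta{8B}\qquad\text{for }\xi\in\psi(2^JW).\tag{3}$$
This applies to every $\psi(2^tW)$ with $t\le J$, since $2^tW\subset2^JW$.

**The functions $I_t$.** Let $\Omega_t$ be the set of $u$ for which $\Xi(u)$ is within $1/8$ of $\psi(2^tW)$. Write the nearest point as $\psi(2^tv_t(u))$, with $v_t(u)\in W$. This nearest point is a $4$-Lipschitz function of $u\in\Omega_t$. Define
$$I_t(u,w)=\min\Big\{B,\ \min_{v\in W}\big[\|v-\bar w\|+8B\|\Xi(u)-\psi(2^tv)\|\big]\Big\}.$$
This function is $(16B+1)$-Lipschitz, and
$$I_t(u,w)<B\quad\Longrightarrow\quad u\in\Omega_t\ \text{ and }\ \|v_t(u)-\bar w\|\le I_t(u,w).\tag{4}$$
Indeed, the minimizing $v$ has $s:=\|\Xi(u)-\psi(2^tv)\|<1/8$. Thus $\|\psi(2^tv_t(u))-\psi(2^tv)\|\le2s$, and (2) gives $\|v_t(u)-v\|\le3s\le8Bs$.

**The maps $A_t$.** Put $A_0(w)=E(\psi(\bar w))$. For $u\in\Omega_{t-1}$, put $A_t(u)=E(\psi(2^tv_{t-1}(u)))$. This map is $8$-Lipschitz, and we extend it to $\mathbb R^p$.

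Property (i) follows from (3). Property (ii) is trivial if $I_{t-1}(u,w)=B$. Otherwise, take $v=v_{t-1}(u)$ in the definition of $I_t$ and use (3) and (4).

**The decoders.** On $\Omega_J$, let $e_i(u)$ be $\sqrt{d_0}$ times coordinate $i$ of $v_J(u)$. If $\|u-u'\|\le3/16$, then (2) and $2^J\ge\sqrt{d_0}$ give $|e_i(u)-e_i(u')|\le6\|u-u'\|$. Otherwise the difference is at most $2b\le11b\|u-u'\|$. Extend each $e_i$ separately, with values in $[-b,b]$.

If $I_J(u,w)<B$, property (iii) follows from (1) and (4). Otherwise its left side is at most $b+3=B$. ∎

### A.3 The Clock Function

Define the penalties
$$P_t(u,u')=M\min\{4,\|u'-A_t(u)\|\},\qquad 0\le t\le J.$$
They are $2M^2$-Lipschitz. Apply Lemma 3 with $r=\theta/(16M^2)$ to every $P_t$, $I_t$ and $e_i$. The resulting functions $\tilde P_t,\tilde I_t,\tilde e_i$ are within $\theta$ of the originals. Their values, Lipschitz constants and smoothness constants are $\tilde O(1)$.

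Let $\xi$ be the unit vector along $u'-A_t(u)$, acting on the second argument. We have
$$\|u'\|\le2\ \text{ and }\ \tilde P_t(u,u')\ge2\theta\quad\Longrightarrow\quad\partial_\xi\tilde P_t(u,u')\ge1.\tag{5}$$
Indeed, $\|u'-A_t(u)\|\in[\theta/M,3]$ under these conditions. Within distance $2r$, this vector changes by at most $\theta/(4M)$. There $P_t$ increases along $\xi$ at rate at least $3M/5$, so Lemma 3 applies.

**Variables.** Fix an integer $1\le T\le d_0$, and write
$$x=(\tau,\ w,\ c_0,\dots,c_{J-1},\ u_1,\dots,u_T),$$
where $\tau\in\mathbb R$, $w\in\mathbb R^{d_0}$ and $c_t,u_k\in\mathbb R^p$. The total dimension is $\tilde O(Td_0)$. We call the blocks other than $\tau$ *registers*.

Let $H(s)=s^2/2$ on $[0,1]$ and $H(s)=s-1/2$ for $s\ge1$. Set
$$Z(x)=4M^2\sum_{\text{registers }c}H\big((\|c\|-1)_+\big).$$
Each summand is convex and vanishes on $\mathbb B(1)$. Its gradient has norm $4M^2$ when $\|c\|\ge2$.

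For a matrix $a\in\mathbb R^{T\times d_0}$ with rows $a_k$, define the reading and testing terms
$$R_k=\frac14-\frac{\langle a_k,\mathrm{sat}(w)\rangle}{\sqrt{d_0}},\qquad V_k=\frac14-\frac1{d_0}\sum_ia_{ki}\,\tilde e_i(u_k).$$

**Schedule.** We define functions $U_0=0,U_1,\dots,U_N$ of the registers, where $N=T(2J+5)$. There are $T$ rounds of $2J+4$ steps each, followed by $T$ return steps.

In round $k$, write $c_{-1}=w$ and $c_J=u_k$. Abbreviate $\tilde P_t=\tilde P_t(c_{t-1},c_t)$ and $\tilde I_t=\tilde I_t(c_t,w)$. During this round, $U_j-\sum_{k'<k}V_{k'}$ runs through
$$0,\quad R_k,\quad R_k+\tilde P_0,\quad R_k+\tilde I_0,\quad R_k+\tilde I_0+\tilde P_1,\quad R_k+\tilde I_1,\quad\dots,\quad R_k+\tilde I_J,\quad V_k.$$
The return steps are
$$U_{N-T+j}=\Big(1-\frac jT\Big)\sum_kV_k+\frac j8,\qquad0\le j\le T.$$
Thus $U_N=T/8=\eta N$. Extend the sequence to all integers by $U_{j+N}=U_j+\eta N$.

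Let $\phi(t)=\sin^2\big(\frac\pi2(3t^2-2t^3)\big)$ on $[0,1]$. Then $0\le\phi'\le5\sqrt\phi$, and $\phi'$ vanishes at both endpoints. For $\tau\in[j,j+1]$, define
$$F_a(x)=Z(x)-\eta\tau+U_j+\phi(\tau-j)\,(U_{j+1}-U_j).$$
This function is continuously differentiable, periodic in $\tau$, and affine in $a$.

**Regularity.** Suppose $a\in[-1,1]^{T\times d_0}$. The summands of $Z$ act on separate registers, as do the terms $V_k$. Hence $Z$ and each $U_j$ are $\tilde O(1)$-smooth and $\tilde O(\sqrt T)$-Lipschitz. Each increment $U_{j+1}-U_j$ has value, Lipschitz constant and smoothness constant $\tilde O(1)$. Therefore
$$F_a\text{ is }\tilde O(1)\text{-smooth and }\tilde O(\sqrt T)\text{-Lipschitz},\qquad F_a(0)-\inf F_a=\tilde O(T).\tag{6}$$

**Lemma 6.** Let $g_0=\eta^2/(20000M^2)$. Suppose that $a\in[-1,1]^{T\times d_0}$ and $\|a_k\|\ge\sqrt{d_0}/2$ for all $k$. If $\|\nabla F_a(x)\|\le g_0$, then
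$$\mathrm{Corr}(x,a):=\frac1{Td_0}\sum_{k,i}a_{ki}\,\tilde e_i(u_k)>\frac18.$$

*Proof.* Let $\tau\in[j,j+1]$, and evaluate $\phi$ and $\phi'$ at $\tau-j$. Since
$$\partial_\tau F_a=-\eta+\phi'\cdot(U_{j+1}-U_j),$$
we have $\phi'\cdot(U_{j+1}-U_j)\ge\eta/2$. In particular,
$$U_{j+1}-U_j\ge\eta/10=5\theta.\tag{7}$$
We exclude every step within a round.

*Steps that replace terms.* Put $I_{-1}=\tilde I_{-1}=0$. The function $I_t$ is $M$-Lipschitz and bounded by $M$. So Lemma 5(i) and (ii) give $I_t\le I_{t-1}+P_t+\theta$ for all register values. After smoothing, $\tilde I_t-\tilde I_{t-1}-\tilde P_t\le4\theta$. Likewise, Lemma 5(iii) gives $V_k-R_k-\tilde I_J\le3\theta$. Both inequalities contradict (7).

*Steps that add a term.* The added term $Y$ is $R_k$ or $\tilde P_t$. Let $c$ be the register $w$ or $c_t$, respectively. The function $U_j$ does not depend on $c$, so
$$\nabla_cF_a=\nabla_cZ+\phi\,\nabla_cY.$$
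Since $Y\le4M$ and $\phi'Y\ge\eta/2$, we have $\sqrt\phi\ge\eta/(40M)$. Thus $\phi/12>g_0$.

If $\|c\|\ge2$, then $\|\nabla_cF_a\|\ge4M^2-2M^2>g_0$. So suppose $\|c\|<2$. By convexity, $\langle\nabla_cZ,c-c'\rangle\ge0$ for every $c'\in\mathbb B(1)$.

- If $Y=\tilde P_t$, take $c'=A_t(c_{t-1})$. Then (5) and (7) give $\|\nabla_cF_a\|\ge\phi>g_0$.
- If $Y=R_k$, take $c'=a_k/\|a_k\|$. Since $\mathrm{sat}$ is the identity near $w$, and $R_k\ge0$ by (7),
$$\langle\nabla R_k,w-c'\rangle=R_k-\frac14+\frac{\|a_k\|}{\sqrt{d_0}}\ge\frac14.$$
As $\|w-c'\|\le3$, this gives $\|\nabla_wF_a\|\ge\phi/12>g_0$.

So $j$ is a return step. Its increment is $1/8-T^{-1}\sum_kV_k=\mathrm{Corr}(x,a)-1/8$, which is positive by (7). ∎

### A.4 Proof of Theorem 2

**Step 1: Moving the reads to the dual player.** The schedule gives
$$F_a(x)=F_0(x)-\frac1{d_0}\sum_k\omega_k(\tau)\sum_ia_{ki}\tilde e_i(u_k)-\frac1{\sqrt{d_0}}\sum_ks_k(\tau)^2\langle a_k,\mathrm{sat}(w)\rangle.\tag{8}$$
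Here $\omega_k\in[0,1]$ is the coefficient of $V_k$. It satisfies $\sum_k(|\omega_k'|+|\omega_k''|)=O(1)$ between integers.

The coefficient of $R_k$ is $s_k^2$, where $s_k\in[0,1]$ rises as $\sqrt\phi$ and falls as $\sqrt{1-\phi}$. By the choice of $\phi$, these square roots are smooth on $[0,1]$ and have zero derivative at the endpoints. At most one $s_k$ is nonzero at a time.

Let $S(x)=(s_1(\tau),\dots,s_T(\tau),\mathrm{sat}(w))$, padded with zeros to dimension $d_2$. Then $\|S\|\le4$, and both $S$ and its derivative are $O(1)$-Lipschitz.

For $y\in\mathbb B(5)\subset\mathbb R^{d_2}$ with first blocks $(s,v)\in\mathbb R^T\times\mathbb R^{d_0}$, put
$$h_a(y)=-\frac1{\sqrt{d_0}}\sum_ks_k^2\langle a_k,v\rangle.$$
Its gradient and Hessian have norm $O(\max_k\|a_k\|/\sqrt{d_0})$. For a parameter $K$, define
$$L_a(x,y)=F_a(x)-h_a(S(x))+h_a(y)-\frac K2\|y-S(x)\|^2,\qquad\Phi_a(x)=\max_{y\in\mathbb B(5)}L_a(x,y).$$
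Subtracting $h_a(S(x))$ cancels the last term of (8).

Suppose that $a\in[-1,1]^{T\times d_0}$ and that $K$ exceeds a sufficiently large polylogarithm of $d_0$. Then $L_a$ is $(K/2)$-strongly concave in $y$. By (6), it is $C_1K$-smooth for an absolute constant $C_1$.

Comparison with $y=S(x)$ shows that $\|y^\star-S(x)\|=O(1/K)$. So $y^\star$ is interior, and $K(y^\star-S(x))=\nabla h_a(y^\star)$. Consequently,
$$\nabla\Phi_a-\nabla F_a=DS^\top\big(\nabla h_a(y^\star)-\nabla h_a(S)\big).$$
For such $K$ we therefore have
$$\|\nabla\Phi_a-\nabla F_a\|\le g_0/2,\qquad|\Phi_a-F_a|\le1.\tag{9}$$

**Step 2: The records.** Split the $d_0$ columns into $q$ equal groups. A record is a $T\times d_0$ matrix that is either zero, or has entries $\pm1$ on one group of columns and zeros elsewhere.

Our datasets contain $m$ records for each group and $n-qm$ zero records, where $qm\le n$. Put
$$a=\frac1m\sum_jz_j\in[-1,1]^{T\times d_0},\qquad f_0(x,y;z)=L_{nz/m}(x,y).$$
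Since $L_a$ is affine in $a$, the empirical risk of $f_0$ is exactly $L_a$.

Each row of a record has norm at most $\sqrt{d_0/q}$. So the gradient and Hessian of $h_z$ have norm $O(q^{-1/2})$.

Each function $d_0^{-1}\sum_iz_{ki}\tilde e_i(u_k)$ has at most $d_0/q$ nonzero terms. Its value, Lipschitz constant and smoothness constant are therefore $\tilde O(1/q)$. This is where the individual Lipschitz bounds of Lemma 5 are used. For $a=z$, the middle term of (8) is thus $\tilde O(\sqrt T/q)$-Lipschitz and $\tilde O(1/q)$-smooth.

Enlarge the absolute constant $C_1$ if needed. We can then fix $\lambda=\tilde O(1)$, with $\lambda\ge\max\{2C_1,176b\}$, such that the following hold for all $K\ge\lambda$:

- The conclusions of Step 1 are valid.
- The primal dimension is at most $\lambda Td_0$, and $\Phi_a(0)-\inf\Phi_a\le\lambda T$.
- $\|\nabla_xf_0\|\le\lambda n\sqrt T/(qm)+C_1K$.
- Both $\|\nabla_yf_0\|$ and the smoothness constant of $f_0$ are at most $\lambda n/(\sqrt q\,m)+C_1K$.

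**Step 3: Parameters and scaling.** Let $\nu=1/2$ for $\mathcal E_{\rm avg}$ and $\nu=2/3$ for $\mathcal E_{\rm ind}$. Set
$$\alpha_0=\frac{G\sqrt{d_0}}{n\epsilon},\qquad T_*=\min\Big\{\alpha_0^{2\nu-2},\frac{d_1}{d_0},\frac{d_0}{G^2}\Big\},\qquad T=\Big\lfloor\frac{T_*}\lambda\Big\rfloor,\qquad m=\Big\lfloor\frac{\sqrt{d_0}}{\lambda G\epsilon}\Big\rfloor.$$
For $C$ large enough, the hypotheses give $T,m\ge1$. Also $T\le1/\alpha_0$. The primal variable fits in $\mathbb R^{d_1}$, and we leave any extra coordinates unused.

Let $q$ be the power of two in $[G^2T,2G^2T)$. Then $q\le d_0$, so $q$ divides $d_0$. Since $\lambda G^2/\alpha_0\le n/m\le2\lambda G^2/\alpha_0$, we have
$$qm\le n,\qquad\frac{n\sqrt T}{qm}\le\frac{2\lambda}{\alpha_0\sqrt T},\qquad\frac n{\sqrt q\,m}\le\frac{2\lambda G}{\alpha_0\sqrt T}.\tag{10}$$

Define
$$\gamma=\frac{\alpha_0\sqrt T}{8\lambda^2},\qquad
\rho=\begin{cases}2C_1\lambda\gamma,&\nu=1/2,\\1,&\nu=2/3,\end{cases}\qquad K=\frac\rho{2C_1\gamma}.$$
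In both cases $\rho\le1$ and $K\ge\lambda$. The hard instance is
$$f(x,y;z)=\gamma\rho\,f_0(x/\rho,y/\rho;z),\qquad\mathcal Y=\mathbb B(5\rho).$$
We check the assumptions.

- The empirical risk is $\frac12$-smooth and $\mu$-strongly concave, with $\mu=1/(4C_1)$. The diameter of $\mathcal Y$ is at most $10$.
- By (10), $\|\nabla_xf\|\le1/4+\rho/2\le1$ and $\|\nabla_yf\|\le G/4+\rho/2\le G$.
- The initial gap is at most $\lambda T\gamma\rho$. This is at most $(\alpha_0T)^2\le1$ when $\nu=1/2$, and at most $\alpha_0T^{3/2}\le1$ when $\nu=2/3$.
- When $\nu=2/3$, each loss has smoothness constant at most $G/4+1/2\le G$.

**Step 4: Privacy forces a large gradient.** Draw the records of each group independently as in Lemma 4, with $d'=Td_0/q\ge d_0/(2G^2)$. Let $\hat x$ be the output of any $(\epsilon,\delta)$-DP algorithm, and put $X=\mathrm{Corr}(\hat x/\rho,a)$.

The decoded values are a post-processing of $\hat x$. Apply Lemma 4 to each group, conditionally on the other groups, and average. Since $m\epsilon/\sqrt{d'}\le\sqrt2/\lambda$ and $m\delta\le m/n\le1/\lambda$,
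$$\mathbb EX\le\frac{11b}\lambda\le\frac1{16}.$$
As $X\ge-b$ always, it follows that $\mathbb P(X\le1/8)\ge1/(32b)$.

The entries of $a$ are independent, with $\mathbb Ea_{ki}^2\ge1/3$. By Hoeffding's inequality, some row has norm below $\sqrt{d_0}/2$ with probability at most $d_0\exp(-d_0/72)$. This is at most $1/(64b)$ for $C$ large enough.

Thus, with probability at least $1/(64b)$, the row condition of Lemma 6 holds and its conclusion fails. On this event, (9) gives
$$\|\nabla\Phi(\hat x)\|=\gamma\,\|\nabla\Phi_a(\hat x/\rho)\|\ge\gamma g_0/2.$$
Hence some dataset in the support satisfies
$$\mathbb E\|\nabla\Phi(\hat x)\|\ge\frac{\gamma g_0}{128b}=\tilde\Omega\big(\alpha_0\sqrt{T_*}\big)=\tilde\Omega\Big(\min\Big\{\alpha^\nu,\frac{G\sqrt{d_1}}{n\epsilon},\frac{d_2}{n\epsilon}\Big\}\Big).$$
This proves both bounds. ∎
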